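\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}
\newcommand{\proofof}[1]{\medskip\noindent\textit{Proof of #1:}\par\smallskip}

\begin{document}
\title{Sharp Conditions for Centralized Versus Decentralized Chi-Squared Detection of Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anguluri, Katewa, and Pasqualetti showed that, in a linear Gaussian interconnected system, a bank of local chi-squared attack detectors can beat the centralized chi-squared detector, and they gave a sufficient condition for each outcome. We obtain conditions that come with converses. First, for any given attack, we derive conditions that contain theirs and are necessary up to one degree of freedom. Second, suppose that the centralized test has at least two more degrees of freedom per subsystem than the local tests together. We prove that, at equal false alarm probability, it is at least as good for all thresholds and all amplitudes of an attack if and only if no local test has a larger non-centrality per degree of freedom. It then matches or beats every fusion rule of the local statistics. Third, we fix the false alarm probabilities and let the horizon grow, assuming that each local test keeps a positive fraction of the growing degrees of freedom and that the local tests together lose a positive fraction of the attack energy. Outside two borderline cases, the amplitudes at which the decentralized detector wins eventually form a single interval. We determine when this interval is nonempty and find its endpoints to first order.
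\end{abstract}

\section{Introduction}
A large infrastructure can be monitored by one detector that knows the whole model, or by local detectors that each know one subsystem. The first design retains more of the signature of an attack. It also tests more noisy coordinates, and so it needs a higher threshold. Either effect can prevail, and a designer has to know which one does.

We study this question for the detectors of \cite{AKP}. The two detection probabilities can be evaluated numerically for any one attack and one choice of thresholds. The amplitude of an attack is unknown, however, and the thresholds are design variables. We therefore seek conditions that settle the comparison for whole families of attacks and designs.

\noindent\textbf{Related work:}
The closest work is \cite{AKP}, whose conference version \cite{CDC} relies on asymptotic approximations. Theorems 4.2 and 4.3 of \cite{AKP} use Birg\'e's tail bounds \cite{Birge} to give a sufficient condition for each detector to prevail. They have no converse, and we know of no later sharpening. A related trade-off between degrees of freedom and non-centrality, for a single local test, appears in \cite{KAP}. In statistics, Pinelis \cite{Pinelis} studies how the relative efficiency of norm-based Gaussian tests depends on the direction of the mean.

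Bounds and normal approximations for the noncentral chi-squared law are given in \cite{SBZ,Segura,Ouimet}. Our tail inequality is modeled on the binomial inequality of Zubkov and Serov \cite{ZS}. One side of it is known in the central case \cite[Theorem 4]{Harremoes}, and its Gaussian variable is that of the asymptotic expansion in \cite{Temme}. We also use Stein kernels and their addition rule \cite{LRS}. The principle that an inequality between such kernels yields a convex ordering is known; see \cite{KMP,Saumard} for results of this type.

\noindent\textbf{Main contributions:}
Let $(p_i,\lambda_i)$, $i=1,\dots,N$, and $(p_c,\lambda_c)$ be the degrees of freedom and non-centrality parameters of the local and centralized tests. We prove three results.
\begin{enumerate}
\item Theorem \ref{thm:one} contains both comparison theorems of \cite{AKP}. Its conditions are necessary up to one degree of freedom. They identify the better detector whenever the detection probabilities differ by more than $1/\sqrt{\pi(p_c-1)}$.
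\item Assume $p_c\ge\sum_i(p_i+2)$. Theorem \ref{thm:exact} shows that $\max_i\lambda_i/p_i\le\lambda_c/p_c$ is necessary and sufficient for the centralized detector to be at least as good at all amplitudes and all thresholds with equal false alarm probability. The result is non-asymptotic and covers every fusion rule of the local statistics.
\item For fixed false alarm probabilities and long horizons, under assumptions (A1)--(A3) below, Theorem \ref{thm:window} shows that the boundary is instead $\sum_i\lambda_i^2/p_i=\lambda_c^2/p_c$. Below it, the centralized detector wins at every amplitude. Above it, apart from one borderline case, the decentralized detector wins on exactly one bounded interval of amplitudes.
\end{enumerate}

\noindent\textbf{Paper organization:}
Section \ref{sec:setup} recalls the model. Section \ref{sec:det} describes the detectors and states three lemmas. Section \ref{sec:comp} presents the theorems, Section \ref{sec:ex} an example, and Section \ref{sec:concl} some open questions. All proofs are in the Appendix.

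\noindent\textbf{Mathematical notation:}
We write $x_+=\max\{x,0\}$, and matrix inequalities refer to the semidefinite order. The standard normal distribution function and density are $\Phi$ and $\phi$. Those of the noncentral chi-squared law $\chi^2(p,\lambda)$ are $F(\tau;p,\lambda)$ and $f(\tau;p,\lambda)$. This law is the mixture of $\chi^2(p+2l,0)$ over a Poisson index $l$ of mean $\lambda/2$, and
\begin{equation}\label{eq:id}
-\partial_\lambda F(\tau;p,\lambda)=f(\tau;p+2,\lambda)=\tfrac12\left[F(\tau;p,\lambda)-F(\tau;p+2,\lambda)\right].
\end{equation}

\section{Problem setup and preliminary notions}\label{sec:setup}
Following \cite{AKP}, take $N\ge2$ subsystems
\begin{align*}
x_i(k+1)&=A_{ii}x_i(k)+B_iu_i(k)+B_i^au_i^a(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{align*}
Here $u_i$ stacks the states of the other subsystems, $B_iu_i=\sum_{j\ne i}A_{ij}x_j$, and $u_i^a$ is a deterministic attack. The noises are white, mutually independent, centered, and Gaussian, and each $v_i$ has positive definite covariance. The initial state is deterministic and unknown. Let $A=[A_{ij}]\in\mathbb R^{n\times n}$ and $C=\mathrm{blkdiag}(C_1,\dots,C_N)$.

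For a horizon $T$, let $Y_i$ stack $y_i(1),\dots,y_i(T)$, and let $Y_c$ stack the outputs of the whole system in the same way. The vector $U^a$ collects all attack inputs at times $0,\dots,T-1$. Local detector $i$ knows $Y_i$ and the model of subsystem $i$, but not $u_i$. The centralized detector knows $Y_c$ and the full model. No detector knows $B_i^a$ or $U^a$.

\section{Local, decentralized, and centralized detectors}\label{sec:det}
\subsection{Processed measurements and tests}
Let $\mathcal O_i$ and $\mathcal O_c$ stack $C_iA_{ii}^k$ and $CA^k$, respectively, for $k=1,\dots,T$. Let $\mathcal F_i$ be the block lower triangular Toeplitz matrix with blocks $C_iA_{ii}^kB_i$, $k=0,\dots,T-1$. Choose matrices $N_i$ and $N_c$ whose rows are bases of the left null spaces of $[\mathcal O_i\ \mathcal F_i]$ and $\mathcal O_c$. Denote their numbers of rows by $p_i$ and $p_c$, and assume $p_i\ge1$. For $e\in\{1,\dots,N,c\}$, set
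\[
\widetilde Y_e=N_eY_e,\qquad \Sigma_e=\mathrm{Cov}[\widetilde Y_e],\qquad \Lambda_e=\widetilde Y_e^\tr\Sigma_e^{-1}\widetilde Y_e .
\]
These Gaussian vectors do not depend on the initial state. Each $\widetilde Y_i$ involves only the attack and the noises of subsystem $i$, so $\widetilde Y_1,\dots,\widetilde Y_N$ are independent. Moreover \cite[Lemma 3.2]{AKP},
\[
\Lambda_e\sim\chi^2(p_e,\lambda_e),\qquad \lambda_e=(U^a)^\tr M_eU^a,\qquad M_e\ge0,
\]
where the local matrices $M_i$ of \cite{AKP} are padded with zeros.

Detector $e$ raises an alarm when $\Lambda_e\ge\tau_e$, with $0<\tau_e<\infty$. Its false alarm and detection probabilities are $P_e^F=1-F(\tau_e;p_e,0)$ and $P_e^D=1-F(\tau_e;p_e,\lambda_e)$. The \emph{decentralized detector} is the logical OR of the local ones, so that
\[
1-P_d^F=\prod_{i=1}^N(1-P_i^F),\qquad 1-P_d^D=\prod_{i=1}^N(1-P_i^D).
\]
More generally, a \emph{fusion rule} raises an alarm with probability $g(\Lambda_1,\dots,\Lambda_N)$, where $g$ is measurable with values in $[0,1]$.

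We begin with an elementary additive form of \cite[Lemma 3.3]{AKP}. In particular, it gives $p_c\ge2$.

\begin{lemma}\textit{\textbf{(Degrees of freedom and attack energy)}}\label{lem:sum}
We have $\sum_ip_i\le p_c$ and $\sum_i\lambda_i\le\lambda_c$. If $C_iA_{ii}^kB_i\ne0$ for some $i$ and some $k\ge0$, then $p_c-\sum_ip_i\ge T-2n$.
\end{lemma}

\subsection{Two inequalities for the test statistics}
For $\tau,q>0$ and $\lambda\ge0$, let $R=2\tau/(q+\sqrt{q^2+4\lambda\tau})$ be the positive root of $\tau=qR+\lambda R^2$, and define
\[
G(\tau;q,\lambda)=\mathrm{sign}(R-1)\sqrt{\lambda(R-1)^2+q(R-1-\ln R)} .
\]

\begin{lemma}\textit{\textbf{(Interlacing of chi-squared and normal tails)}}\label{lem:inter}
For every integer $p\ge1$ and all $\tau>0$ and $\lambda\ge0$,
\[
F(\tau;p+1,\lambda)\le\Phi\big(G(\tau;p,\lambda)\big)\le F(\tau;p,\lambda).
\]
With $G(\tau;q,\lambda)$ in the middle, the left inequality fails for some $(\tau,\lambda)$ if $q>p$, and the right one fails for some $(\tau,\lambda)$ if $q<p$.
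\end{lemma}

The second inequality controls how a test responds when the attack is amplified. Let $J$ have mean $\mu$ and a positive density $\varrho$ on $(0,\infty)$. Its \emph{Stein kernel} is $V(y)=\Ex[(J-\mu)\mathbf 1_{J>y}]/\varrho(y)$. By Fubini's theorem,
\begin{equation}\label{eq:stein}
\Ex[(J-\mu)\psi(J)]=\Ex[V(J)\psi'(J)]
\end{equation}
for every bounded, nondecreasing, locally Lipschitz function $\psi$ on $(0,\infty)$.

\begin{lemma}\textit{\textbf{(Stein kernel of the score)}}\label{lem:score}
Let $\Lambda\sim\chi^2(p,\lambda)$ with $\lambda>0$, and set $J=\lambda/2+\lambda\,\partial_\lambda\ln f(\Lambda;p,\lambda)$. Then $\Ex[J]=\lambda/2$ and $J=j_p(\lambda\Lambda/4)$, where $j_p$ is a smooth increasing bijection of $[0,\infty)$ that depends only on $p$. With $\mathcal H(a,y)=ay/(a+4y)$, the Stein kernel of $J$ satisfies
\[
\frac\lambda p\,\mathcal H(p,y)\le V(y)\le\frac\lambda p\,\mathcal H(p+2,y),\qquad y>0 .
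\]
\end{lemma}

\section{Comparison of centralized and decentralized detectors}\label{sec:comp}
Let $P^D_{\max}$ and $P^D_{\min}$ be the largest and smallest $P_i^D$, and put
\[
\xi_c=-N\ln(1-P^D_{\max}),\qquad \xi_d=-\ln\big(1-(1-P^D_{\min})^N\big).
\]
The sufficient conditions of \cite[Theorems 4.2 and 4.3]{AKP} for $P_c^D\ge P_d^D$ and for $P_d^D\ge P_c^D$ are, respectively,
\begin{align}
\tau_c&\le p_c+\lambda_c-2\sqrt{(p_c+2\lambda_c)\xi_c},\label{eq:oldc}\\
\tau_c&\ge p_c+\lambda_c+2\sqrt{(p_c+2\lambda_c)\xi_d}+2\xi_d.\label{eq:oldd}
\end{align}
For fixed local detection probabilities, the gap between these bounds grows in proportion to the standard deviation of $\Lambda_c$. Our first theorem reduces the gap to one degree of freedom.

\begin{theorem}\textit{\textbf{(Comparison for a given attack)}}\label{thm:one}
Let $z_d=\Phi^{-1}\big(\prod_i(1-P_i^D)\big)$.
\begin{enumerate}
\item[(i)] For $P_c^D\ge P_d^D$, it is sufficient that $G(\tau_c;p_c-1,\lambda_c)\le z_d$ and necessary that $G(\tau_c;p_c,\lambda_c)\le z_d$.
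\item[(ii)] For $P_d^D\ge P_c^D$, it is sufficient that $G(\tau_c;p_c,\lambda_c)\ge z_d$ and necessary that $G(\tau_c;p_c-1,\lambda_c)\ge z_d$.
\item[(iii)] If neither sufficient condition holds, then $|P_c^D-P_d^D|\le1/\sqrt{\pi(p_c-1)}$.
\item[(iv)] Conditions \eqref{eq:oldc} and \eqref{eq:oldd} imply the sufficient conditions in (i) and (ii), respectively.
\end{enumerate}
\end{theorem}

\begin{remark}\textit{\textbf{(Size of the improvement)}}\label{rem:size}
For the power network of \cite{AKP}, where $p_c=5130$, the bound in (iii) is below $0.008$. Suppose also that the $P_i^F$ are equal, that $P_c^F=P_d^F$, and that some subsystem is not attacked. The proof of (iv) shows that \eqref{eq:oldd} then forces $P_c^D\le e^{-\xi_d}=P_c^F$. Hence \eqref{eq:oldd} holds for no such attack with $\lambda_c>0$, however large the advantage of the decentralized detector. \done
\end{remark}

We next let the amplitude and the thresholds vary. The attack $\sqrt\theta\,U^a$ has non-centrality parameters $\theta\lambda_i$ and $\theta\lambda_c$.

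\begin{theorem}\textit{\textbf{(Necessary and sufficient condition for centralized dominance)}}\label{thm:exact}
Assume $p_c\ge\sum_i(p_i+2)$, and fix an attack $U^a$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_i/p_i\le\lambda_c/p_c$ for every $i$.
\item[(ii)] $P_c^D\ge P_d^D$ for every multiple of $U^a$ and all thresholds with $P_c^F=P_d^F$.
\item[(iii)] For every multiple of $U^a$ and every $\tau_c$, each fusion rule with false alarm probability at most $P_c^F$ has detection probability at most $P_c^D$.
\end{enumerate}
In particular, (ii) and (iii) hold for all attacks if and only if $p_cM_i\le p_iM_c$ for every $i$.
\end{theorem}

By Lemma \ref{lem:sum}, the assumption on $p_c$ holds as soon as some interconnection signal reaches a local output and $T\ge2n+2N$. Statement (iii) includes the likelihood ratio test on $(\Lambda_1,\dots,\Lambda_N)$ designed with knowledge of the attack.

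When (i) fails, the proof exhibits a decentralized advantage at a small false alarm probability. For prescribed false alarm probabilities, we determine the outcome as $T\to\infty$ under the following assumptions.
\begin{enumerate}
\item[(A1)] $N$ and the $P_i^F\in(0,1)$ are fixed, and $P_c^F=P_d^F$.
\item[(A2)] $p_c\to\infty$ and $p_i/p_c\to\omega_i>0$ for each $i$.
\item[(A3)] The attack is $\sqrt\theta\,U_T$, where $U_T^\tr M_cU_T=1$, $U_T^\tr M_iU_T\to\rho_i$, and $\sum_i\rho_i<1$.
\end{enumerate}
Thus $\lambda_c=\theta$, and $\rho_i$ is the limiting share of this energy seen by detector $i$. Lemma \ref{lem:sum} always gives $\sum_i\omega_i\le1$ and $\sum_i\rho_i\le1$. Put $z_i=\Phi^{-1}(1-P_i^F)$, $z_c=\Phi^{-1}(1-P_c^F)$, and
\[
d_i=\frac{\rho_i}{\sqrt{\omega_i}},\qquad
\gamma=\sum_id_i^2,\qquad
\gamma_0=\frac{\Phi(z_c)}{\phi(z_c)}\sum_id_i\frac{\phi(z_i)}{\Phi(z_i)},\qquad
E(\sigma)=G(1;1,\sigma)^2 .
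\]

\begin{theorem}\textit{\textbf{(Amplitudes at which the decentralized detector wins)}}\label{thm:window}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If $\gamma<1$, then for all large $T$ we have $P_c^D>P_d^D$ for every $\theta>0$.
\item[(ii)] If $\gamma>1$ and $\gamma_0\ne1$, then for all large $T$ there are $0\le\theta_-<\theta_+<\infty$ such that
\[
P_d^D>P_c^D\quad\Longleftrightarrow\quad\theta_-<\theta<\theta_+ .
\]
The ratio $\theta_+/p_c$ converges to the unique positive root $b$ of
\begin{equation}\label{eq:b}
\sum_i\omega_iE(\rho_ib/\omega_i)=E(b).
\end{equation}
If $\gamma_0>1$, then $\theta_-=0$. If $\gamma_0<1$, then $\theta_-/\sqrt{2p_c}$ converges to the unique positive root $a$ of
\begin{equation}\label{eq:a}
\prod_i\Phi(z_i-d_ia)=\Phi(z_c-a).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\textit{\textbf{(Interpretation)}}
The number $\gamma$ is the limit of $(\sum_i\lambda_i^2/p_i)/(\lambda_c^2/p_c)$. Neither $\gamma$ nor $b$ depends on the false alarm probability or on its division among the subsystems. The lower endpoint does depend on them. At the upper endpoint, both miss probabilities are exponentially small in $p_c$. \done
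\end{remark}

\section{An illustrative example}\label{sec:ex}
Consider a ring of four subsystems with $A_{ii}=0$, $C_i=B_i^a=I_2$, and identity noise covariances. Let the only couplings be $A_{i,i+1}=\mathrm{diag}(0,1/2)$, with indices modulo $4$. Each local detector must discard its second output. Hence $p_i=T$, $p_c=8T-4$, and $\omega_i=1/8$.

Attack subsystem 1 only. Its first input contributes equally to $\lambda_1$ and $\lambda_c$, while its second input contributes only to $\lambda_c$. Every ratio $\rho=\lambda_1/\lambda_c\in[0,1]$ therefore occurs when $T\ge2$.

For $T\ge3$, Theorem \ref{thm:exact} shows that the centralized detector dominates at all amplitudes and thresholds exactly when $\rho\le T/(8T-4)$. For fixed false alarm probabilities and long horizons, Theorem \ref{thm:window} moves the boundary to $\rho=1/\sqrt8$.

Now take $\rho=3/4$, $P_c^F=0.05$, and equal $P_i^F$. Then $\gamma=4.5$ and $\gamma_0\approx0.65$. Solving \eqref{eq:b} and \eqref{eq:a} numerically gives $b\approx10.6$ and $a\approx0.28$. For large $T$ the ranking of the detectors reverses twice, near $\theta=1.1\sqrt T$ and near $\theta=85\,T$. Neither \eqref{eq:oldc} nor \eqref{eq:oldd} holds anywhere between the two reversals (see Remark \ref{rem:size}).

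\section{Conclusion}\label{sec:concl}
We sharpened the conditions of \cite{AKP} to within one degree of freedom. Under a mild dimension assumption, we characterized when the centralized detector dominates at all amplitudes and thresholds. We also located the amplitudes at which it loses over long horizons, under (A1)--(A3). This last result gives no explicit bound on the required horizon, and it leaves open the cases $\gamma=1$, $\gamma_0=1$, and $\sum_i\rho_i=1$. We do not know whether the equivalence of (i) and (ii) in Theorem \ref{thm:exact} needs the dimension assumption.

\section*{APPENDIX}
Auxiliary symbols are local to the proof in which they are defined.

\proofof{Lemma \ref{lem:sum}}
Write $\widetilde Y_i=L_iY_c$. Since $\widetilde Y_i$ does not depend on the initial state, $L_i\mathcal O_c=0$. The rows of $L_i$ thus lie in the row space of $N_c$. With $Z_e=\Sigma_e^{-1/2}\widetilde Y_e$, it follows that $(Z_1^\tr,\dots,Z_N^\tr)^\tr=KZ_c$ for some matrix $K$. Both $Z_c$ and $KZ_c$ have identity covariance, so $KK^\tr=I$. Hence $\sum_ip_i\le p_c$ and $\sum_i\lambda_i=\|K\Ex[Z_c]\|^2\le\lambda_c$.

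Counting dimensions gives
\[
p_c-\sum_ip_i=\sum_i\mathrm{Rank}[\mathcal O_i\ \mathcal F_i]-\mathrm{Rank}\,\mathcal O_c .
\]
By the Cayley--Hamilton theorem, the least $k$ with $C_iA_{ii}^kB_i\ne0$ is smaller than $n$. The block triangular structure gives $\mathrm{Rank}\,\mathcal F_i\ge T-k$. Since $\mathrm{Rank}\,\mathcal O_c\le n$, the last claim follows. \done

\proofof{Lemma \ref{lem:inter}}
\noindent\emph{Step 1 (derivatives of $G$).} Set
\[
c=\frac{R-1-\ln R}{(R-1)^2}=\int_0^1\frac{(1-s)\,ds}{(1+s(R-1))^2},\qquad m=\lambda+qc,\qquad \ell=q+2\lambda R .
\]
Then $G=(R-1)\sqrt m$ is smooth for $\tau,q>0$ and $\lambda\ge0$. The integral shows that
\begin{equation}\label{eq:c}
2c\text{ lies between }1\text{ and }R^{-2}.
\end{equation}
The derivatives of $R$ in $\tau$, $\lambda$, and $q$ are $1/\ell$, $-R^2/\ell$, and $-R/\ell$. Therefore
\begin{equation}\label{eq:dG2}
\partial_\tau G^2=1-1/R,\qquad\partial_\lambda G^2=1-R,\qquad\partial_qG^2=-\ln R,
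\end{equation}
and
\begin{equation}\label{eq:dG}
G_\tau=\frac1{2R\sqrt m},\qquad G_q=-\frac{R\ln R}{R-1}\,G_\tau,\qquad G_\lambda=-\frac1{2\sqrt m},\qquad 2GG_{\lambda\lambda}=\frac{R^2}{\ell}-\frac1{2m}.
\end{equation}
Here and below, values at $R=1$ are taken by continuity.

\smallskip\noindent\emph{Step 2 (a differential inequality).}
Take $q=p$ and $H(\tau,\lambda)=\Phi(G(\tau;p,\lambda))$. For an integer $d\ge1$, let
$\mathcal L_dH=2\lambda H_{\lambda\lambda}+(d+\lambda)H_\lambda+\tau H_\tau$.
From \eqref{eq:dG} and $\tau/R=p+\lambda R$,
\[
\frac{2\sqrt m}{\phi(G)}\,\mathcal L_dH=\delta-\lambda(R-1)-(d+\lambda)+(p+\lambda R)=\delta+p-d,
\qquad
\delta=\frac{2\lambda}{R-1}\Big(\frac{R^2}{\ell}-\frac1{2m}\Big).
\]
Expanding $m$ and $\ell$ gives
\[
m\ell\,\delta=2\lambda^2R+\lambda p\,\frac{2R^2c-1}{R-1},\qquad
m\ell\,(1-\delta)=p^2c+\lambda pR\,\frac{1-2c}{R-1}.
\]
Both fractions are nonnegative by \eqref{eq:c}. Thus $0\le\delta\le1$, which means $\mathcal L_pH\ge0\ge\mathcal L_{p+1}H$.

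\smallskip\noindent\emph{Step 3 (comparison).}
Let $X_s$ be a standard Brownian motion in $\mathbb R^d$, started at a point with $\|X_0\|^2=\lambda$. Define
\[
Z_s=H\Big(\frac{\tau}{1-s},\frac{\|X_s\|^2}{1-s}\Big),\qquad 0\le s<1 .
\]
By It\^o's formula, the drift of $Z_s$ is $\mathcal L_dH/(1-s)$, evaluated at the same arguments. Since $Z$ is bounded, it is a submartingale for $d=p$ and a supermartingale for $d=p+1$.

Almost surely $\|X_1\|^2\notin\{0,\tau\}$. Along such a path, $R\to\sqrt\tau/\|X_1\|$ and $m\to\infty$ as $s\to1$. So $Z_s$ tends to the indicator of $\|X_1\|^2<\tau$, and $\Ex[Z_s]\to F(\tau;d,\lambda)$. Since $Z_0=H(\tau,\lambda)$, both inequalities follow.

\smallskip\noindent\emph{Step 4 (optimality).}
For $\lambda=0$ and $\tau\to0$, we have $\ln\Phi(G(\tau;q,0))\sim(q/2)\ln\tau$ and $\ln F(\tau;p,0)\sim(p/2)\ln\tau$. The right inequality therefore fails if $q<p$.

For $\tau=\lambda+q$, we have $G(\tau;q,\lambda)=0$. Represent $\chi^2(p+1,\lambda)$ as $(\sqrt\lambda+\zeta)^2+S$, where $\zeta$ is standard normal and $S\sim\chi^2(p,0)$ is independent of it. Conditioning on $S$ and using dominated convergence gives
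\[
2\sqrt\lambda\,\big[F(\lambda+q;p+1,\lambda)-\tfrac12\big]\to\phi(0)\,\Ex[q-S]=\phi(0)(q-p)\qquad(\lambda\to\infty).
\]
The left inequality therefore fails if $q>p$. \done

\proofof{Lemma \ref{lem:score}}
Let $\nu=p/2$ and $W(z)=\sum_{l\ge0}z^l/(l!\,\Gamma(\nu+l))$. Then
\[
f(\tau;p,\lambda)=\tfrac12e^{-(\lambda+\tau)/2}(\tau/2)^{\nu-1}W(\lambda\tau/4).
\]
Hence $J=j(\lambda\Lambda/4)$ with $j(z)=zW'(z)/W(z)$, and $\Ex[J]=\lambda/2$ because the score has mean zero. The numbers $j(z)$ and $v=zj'(z)$ are the mean and variance of the law on $l\ge0$ whose weights are proportional to the terms of $W(z)$. So $j'>0$, $j(0)=0$, $j'(0)=1/\nu$, and $j(z)\to\infty$ as $z\to\infty$.

Use $y=j(z)$ as the independent variable, and let $w=dz/dy$. The equation $zW''+\nu W'=W$ gives
\[
v=z-y(y+\nu-1),\qquad z=vw .
\]
Put $\epsilon=\nu+2y-w$, so that $\epsilon(0)=0$. Differentiating the two identities in $y>0$ yields
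\[
v'=1-\epsilon,\qquad w'=\frac{w\epsilon}{v},\qquad \epsilon'=2-\frac{w\epsilon}{v}.
\]
Since $\epsilon'>2$ wherever $\epsilon<0$, we have $\epsilon\ge0$. Consequently $v\le y$ and $w\ge\nu$, so $\epsilon'\le2-\nu\epsilon/y$. Integrating $(y^\nu\epsilon)'\le2y^\nu$ gives $\epsilon\le2y/(\nu+1)$. Thus
\begin{equation}\label{eq:w}
\nu\Big(1+\frac{2y}{\nu+1}\Big)\le w\le\nu+2y .
\end{equation}

At $y=j(\lambda\tau/4)$, the density of $J$ is $4wf(\tau;p,\lambda)/\lambda$. Replacing $p$ by $p+2$ replaces $W$ by $W'$, so \eqref{eq:id} gives
\[
\Ex[(J-\lambda/2)\mathbf 1_{J>y}]=-\lambda\,\partial_\lambda F(\tau;p,\lambda)=\lambda f(\tau;p+2,\lambda)=2yf(\tau;p,\lambda).
\]
Hence $V(y)=\lambda y/(2w)$, and \eqref{eq:w} proves the lemma. \done

\smallskip
We record a known consequence (see \cite{SBZ}) for later use. Since $z^2(\ln W)''(z)=v-y\le0$, the density $f$ is log-concave in $\lambda$ for every $p$. Tail integrals of log-concave functions are log-concave. By \eqref{eq:id}, therefore,
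\begin{equation}\label{eq:convex}
\lambda\mapsto-\ln F(\tau;p,\lambda)\ \text{ is convex.}
\end{equation}

\proofof{Theorem \ref{thm:one}}
Write $(\tau,p,\lambda)=(\tau_c,p_c,\lambda_c)$. We have $1-P_d^D=\Phi(z_d)$. Lemma \ref{lem:inter}, applied with $p$ and with $p-1$, gives
\[
F(\tau;p+1,\lambda)\le\Phi(G(\tau;p,\lambda))\le1-P_c^D\le\Phi(G(\tau;p-1,\lambda))\le F(\tau;p-1,\lambda).
\]
This proves (i) and (ii).

In case (iii), $1-P_d^D$ also lies between the outer terms. By \eqref{eq:id}, these differ by $2f(\tau;p+1,\lambda)$. This is a mixture of the numbers $(\tau/2)^ke^{-\tau/2}/\Gamma(k+1)$ with $k\ge(p-1)/2$. Each is at most $k^ke^{-k}/\Gamma(k+1)\le1/\sqrt{2\pi k}$ by Stirling's inequality, which proves (iii).

\smallskip\noindent\emph{Part (iv), condition \eqref{eq:oldc}.}
By \eqref{eq:dG2}, $\partial_\tau^2G^2=1/(R^2(q+2\lambda R))$ decreases in $\tau$. It equals $1/(q+2\lambda)$ at $\tau=q+\lambda$, where $G^2$ and $\partial_\tau G^2$ vanish. Integrating twice on either side of this point gives
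\[
G(\tau;q,\lambda)\le\frac{\tau-q-\lambda}{\sqrt{2(q+2\lambda)}}.
\]
Let $v=2(p+2\lambda)\ge4$ and $t=p+\lambda-\tau$. Then $G(\tau;p-1,\lambda)\le u$, where $u=(1-t)/\sqrt{v-2}$. Condition \eqref{eq:oldc} says that $t\ge\sqrt{2v\xi_c}$.

If $0\le t\le1$, then $\Phi(u)\le\Phi(1/\sqrt2)<e^{-1/8}\le e^{-t^2/(2v)}$. If $t>1$, the Cauchy--Schwarz inequality gives $t^2/v\le u^2+1/2$, so $\Phi(u)\le\frac12e^{-u^2/2}\le e^{-t^2/(2v)}$. In both cases $\Phi(u)\le e^{-\xi_c}\le\Phi(z_d)$, as required.

\smallskip\noindent\emph{Part (iv), condition \eqref{eq:oldd}.}
Let $G=G(\tau;p,\lambda)$. Here $R>1$, so $(\ln R)^2\le2(R-1-\ln R)$. By the Cauchy--Schwarz inequality,
\[
\tau-p-\lambda-G^2=p\ln R+2\lambda(R-1)\le\sqrt{p+2\lambda}\,\sqrt{p(\ln R)^2+2\lambda(R-1)^2}\le\sqrt v\,G .
\]
Together with \eqref{eq:oldd}, this gives $G^2+\sqrt v\,G\ge2\xi_d+\sqrt{2v\xi_d}$, and hence $G\ge\sqrt{2\xi_d}$. Therefore $P_c^D\le1-\Phi(G)\le e^{-\xi_d}\le P_d^D=1-\Phi(z_d)$, so $G\ge z_d$. \done

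\proofof{Theorem \ref{thm:exact}}
Clearly (iii) implies (ii). The matrix inequalities are a restatement of (i) for all $U^a$.

\smallskip\noindent\emph{Step 1 ((ii) implies (i)).}
Consider a chi-squared test with parameters $(\tau,p,\theta\lambda)$ and false alarm probability $\alpha$. By \eqref{eq:id}, the derivative of its detection probability at $\theta=0$ is
\[
\lambda f(\tau;p+2,0)=\frac\lambda p\,\tau f(\tau;p,0)=\Big(\frac\lambda p+o(1)\Big)\,\alpha\ln\frac1\alpha\qquad(\alpha\to0).
\]
We used $f(\tau;p,0)\sim\alpha/2$ and $\tau\sim2\ln(1/\alpha)$.

Suppose that $\lambda_i/p_i>\lambda_c/p_c$, and choose $\eta\in(0,1)$ with $\eta\lambda_i/p_i>\lambda_c/p_c$. Set $P_i^F=\eta\alpha$, and choose the other thresholds so that $P_d^F=P_c^F=\alpha$. At $\theta=0$, the derivative of $P_d^D$ is at least $1-\alpha$ times that of $P_i^D$. For small $\alpha$, it thus exceeds the derivative of $P_c^D$. So (ii) fails for small $\theta>0$.

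\smallskip
It remains to prove that (i) implies (iii). If all $\lambda_i$ vanish, the attack does not affect any fusion rule, and (iii) follows from $P_c^D\ge P_c^F$. Assume otherwise, so that $\lambda_c>0$. In Steps 2--4, sums run over the indices with $\lambda_i>0$.

\smallskip\noindent\emph{Step 2 (comparison of kernels).}
Fix $\theta>0$. Let $J_i,V_i$ and $J_c,V_c$ be given by Lemma \ref{lem:score} for the attack $\sqrt\theta\,U^a$. Put
\[
\mu=\theta\lambda_c/2,\qquad S=\mu+\sum_i(J_i-\theta\lambda_i/2).
\]
Then $S\ge\sum_iJ_i>0$ by Lemma \ref{lem:sum}. The function $\mathcal H(a,y)=(4/a+1/y)^{-1}$ increases in each argument. It is concave and homogeneous of degree one, hence superadditive. By Lemma \ref{lem:score}, condition (i), and the assumption on $p_c$,
\[
\sum_iV_i(J_i)\le\frac{\theta\lambda_c}{p_c}\sum_i\mathcal H(p_i+2,J_i)\le\frac{\theta\lambda_c}{p_c}\,\mathcal H(p_c,S)\le V_c(S).
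\]
Apply \eqref{eq:stein} to each $J_i$, conditionally on the others, and add. For every $\psi$ as in \eqref{eq:stein}, we obtain
\begin{equation}\label{eq:cmp}
\Ex[(S-\mu)\psi(S)]\le\Ex[V_c(S)\psi'(S)].
\end{equation}

\smallskip\noindent\emph{Step 3 (convex ordering).}
We show that
\begin{equation}\label{eq:cx}
\Ex[(S-k)_+]\le\Ex[(J_c-k)_+]\qquad\text{for all }k>0 .
\end{equation}
Let $P$ and $\varrho$ be the distribution function and density of $J_c$, and let $I=V_c\varrho$. Then $I'=-(y-\mu)\varrho$. Define
\[
L(y)=\Ex[(y-J_c)_+]=I+(y-\mu)P,\qquad U(y)=\Ex[(J_c-y)_+]=I-(y-\mu)(1-P),
\]
and
\[
\psi(y)=\begin{cases}U(k)\,P(y)/I(y),&0<y\le k,\\ 1-L(k)\,(1-P(y))/I(y),&y>k.\end{cases}
\]
The identity $UP+L(1-P)=I$ shows that $\psi$ is continuous at $k$. Also,
\[
(P/I)'=\varrho L/I^2\ge0,\qquad \big((1-P)/I\big)'=-\varrho U/I^2\le0 .
\]
So $\psi$ is nondecreasing and locally Lipschitz, with values in $[0,1]$. Using $L(k)-U(k)=k-\mu$, we find for $y\ne k$ that
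\[
(y-\mu)\psi-V_c\psi'=-(I\psi)'/\varrho=(y-k)_+-U(k).
\]
The variable $S$ is integrable and has a density. Setting $y=S$, taking expectations, and using \eqref{eq:cmp} proves \eqref{eq:cx}.

\smallskip\noindent\emph{Step 4 (integration in the amplitude).}
Fix $\tau_c$ and a fusion rule $g$ as in (iii). Let $\beta(\theta)$ and $\beta_c(\theta)$ be the detection probabilities of $g$ and of the centralized detector. The Poisson mixture representation shows that they are smooth on $[0,\infty)$ and can be differentiated under the integral. Hence
\[
\theta\beta'=\Ex[(S-\mu)g],\qquad\theta\beta_c'=\Ex[(J_c-\mu)\mathbf 1_{J_c\ge k}],\qquad\text{where }k=j_{p_c}(\theta\lambda_c\tau_c/4).
\]
Since $0\le g\le1$, inequality \eqref{eq:cx} gives
\[
\theta\beta'+(\mu-k)\beta=\Ex[(S-k)g]\le\Ex[(J_c-k)_+]=\theta\beta_c'+(\mu-k)\beta_c .
\]
Thus $(\beta-\beta_c)'\le\frac{k-\mu}{\theta}(\beta-\beta_c)$. The coefficient $(k-\mu)/\theta$ extends continuously to $\theta=0$, and $\beta(0)\le\beta_c(0)$. Multiplying by an integrating factor yields $\beta\le\beta_c$ on $[0,\infty)$. \done

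\proofof{Theorem \ref{thm:window}}
We treat $\theta$ of order $\sqrt{p_c}$ first, then all larger $\theta$, and finally join the two ranges. By the central limit theorem, $\tau_e=p_e+\sqrt{2p_e}\,(z_e+o(1))$ for $e\in\{1,\dots,N,c\}$.

\smallskip\noindent\emph{Step 1 (weak attacks).}
Let $p\to\infty$ and $\lambda/\sqrt{2p}\to s\ge0$. The characteristic function of $(\chi^2(p+2,\lambda)-p)/\sqrt{2p}$ converges to that of $\mathcal N(s,1)$. For $p\ge4$, its modulus at $t$ is at most $(1+2t^2/p)^{-p/4}\le(1+t^2/2)^{-1}$. By Fourier inversion, the densities converge uniformly. In view of \eqref{eq:id}, the function $s\mapsto F(\tau_e;p_e,s\sqrt{2p_e})$ converges to $\Phi(z_e-s)$ in $C^1[0,K]$ for every $K$.

At $\theta=s\sqrt{2p_c}$, put $k_T(s)=\Phi^{-1}(1-P_d^D)-\Phi^{-1}(1-P_c^D)$. This has the sign of $P_c^D-P_d^D$, and $k_T(0)=0$. It converges in $C^1[0,K]$ to
\[
k(s)=\Phi^{-1}\Big(\prod_i\Phi(z_i-d_is)\Big)-z_c+s .
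\]
Ehrhard's inequality \cite{Ehrhard} states that the standard Gaussian measure $\mathsf m$ on $\mathbb R^N$ satisfies
\[
\Phi^{-1}\big(\mathsf m(t\mathcal A+(1-t)\mathcal B)\big)\ge t\,\Phi^{-1}(\mathsf m(\mathcal A))+(1-t)\,\Phi^{-1}(\mathsf m(\mathcal B))
\]
for $t\in[0,1]$ and convex sets $\mathcal A,\mathcal B$ with measures in $(0,1)$. Applied to translates of an orthant, it shows that $k$ is concave. Moreover $k(0)=0$ and $k'(0)=1-\gamma_0$. Since $\ln\Phi(-y)\sim-y^2/2$ as $y\to\infty$, we have $k(s)/s\to1-\sqrt\gamma$. Hence
\[
1-\sqrt\gamma\le k'\le1-\gamma_0 .
\]
For fixed $K$ and all large $T$, convergence in $C^1$ now gives the following.
\begin{itemize}
\item If $\gamma<1$, then $k_T>0$ on $(0,K]$.
\item If $\gamma_0>1$, then $k_T<0$ on $(0,K]$.
\item If $\gamma_0<1<\gamma$, then $k$ has a unique positive zero $a$, and $k'(a)<0<k'(0)$. For $K>a$, the function $k_T$ has exactly one zero in $(0,K]$. It changes from positive to negative there, and this zero tends to $a$.
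\end{itemize}

\smallskip\noindent\emph{Step 2 (a uniform estimate for stronger attacks).}
We use $R$, $c$, and $m$ from the proof of Lemma \ref{lem:inter}. Suppose $1/2\le\tau/q\le2$, so that $R\le2$. If $R\le1/4$, then $R^2m\ge\lambda R^2=\tau-qR\ge q/4$. Otherwise $R^2m\ge qR^2c\ge q/128$ by \eqref{eq:c}. By \eqref{eq:dG}, $G_\tau$ and $G_q$ are therefore $O(q^{-1/2})$, uniformly in $\lambda\ge0$.

For $\tau=p+O(\sqrt p)$ and $q\in\{p-1,p\}$, it follows that
\[
G(\tau;q,\lambda)=G(p;p,\lambda)+O(1)=-\sqrt{pE(\lambda/p)}+O(1).
\]
Also $-2\ln\Phi(-y+O(1))=y^2+O(1+y)$ for $y\ge0$. Lemma \ref{lem:inter} then gives, uniformly in $\lambda\ge0$,
\begin{equation}\label{eq:exp}
-2\ln F(\tau;p,\lambda)=pE(\lambda/p)+O\big(1+\sqrt{pE(\lambda/p)}\big).
\end{equation}

By \eqref{eq:dG2}, $E(0)=0$ and $E'(\sigma)=y$, where $y\in[0,1)$ solves $\sigma=y/(1-y)^2$. So $E(\sigma)\le\sigma$, with $E(\sigma)\sim\sigma^2/2$ at zero and $E(\sigma)\sim\sigma$ at infinity. Define
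\[
h_c=-2\ln(1-P_c^D),\qquad h_d=-2\ln(1-P_d^D),\qquad D(\sigma)=\sum_i\omega_iE(\rho_i\sigma/\omega_i)-E(\sigma).
\]
Along any sequence with $T\to\infty$, $\theta/\sqrt{p_c}\to\infty$, and $\theta/p_c\to\sigma\in[0,\infty]$, we have $p_cE(\theta/p_c)\to\infty$. Applying \eqref{eq:exp} to each detector gives
\begin{equation}\label{eq:ratio}
\frac{h_d}{h_c}-1\to
\begin{cases}
\gamma-1,&\sigma=0,\\
D(\sigma)/E(\sigma),&0<\sigma<\infty,\\
\sum_i\rho_i-1,&\sigma=\infty .
\end{cases}
\end{equation}
The first and last values are also the limits of $D/E$ at zero and at infinity.

\smallskip\noindent\emph{Step 3 (the sign of $D$).}
Define $\varphi$ on $[0,\infty)$ by $\varphi(E(\sigma))=\sigma E'(\sigma)$. Then
\[
\varphi'(E(\sigma))=1+\frac\sigma y\,\frac{dy}{d\sigma}=\frac2{1+y},
\]
so $\varphi$ is strictly concave. Let $\sigma>0$ be a zero of $D$. Put $\sigma_i=\rho_i\sigma/\omega_i$, $\sigma_0=0$, and $\omega_0=1-\sum_{i\ge1}\omega_i\ge0$. Then $\sum_{i=0}^N\omega_iE(\sigma_i)=E(\sigma)$, and Jensen's inequality gives
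\[
\sigma D'(\sigma)=\sum_{i=0}^N\omega_i\,\varphi(E(\sigma_i))-\varphi(E(\sigma))<0 .
\]
The inequality is strict because $\sum_i\omega_i\sigma_i=\sigma\sum_i\rho_i<\sigma$, so the $\sigma_i$ of positive weight cannot all equal $\sigma$.

Thus $D'<0$ at every positive zero of $D$. Near zero, $D$ has the sign of $\gamma-1$, and near infinity it is negative. If $\gamma<1$, then $D<0$ on $(0,\infty)$. If $\gamma>1$, then $D$ has exactly one positive zero $b$, with $D>0$ on $(0,b)$ and $D<0$ on $(b,\infty)$.

\smallskip\noindent\emph{Step 4 (joining the ranges).}
Let $\gamma<1$. There is a $K$ such that, for all large $T$, $h_d<h_c$ whenever $\theta\ge K\sqrt{2p_c}$. Otherwise we could extract a sequence as in \eqref{eq:ratio} along which $h_d\ge h_c$, although every limit in \eqref{eq:ratio} is negative. Together with Step 1, this proves (i).

Let $\gamma>1$ and $\gamma_0\ne1$. As functions of $\sigma=\theta/p_c$, both $h_c/p_c$ and $h_d/p_c$ are convex by \eqref{eq:convex}. By \eqref{eq:exp}, they converge pointwise to $E$ and $E+D$. When differentiable convex functions converge pointwise on an open interval to a differentiable limit, their derivatives converge locally uniformly \cite[Theorem 25.7]{Rock}.

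Choose $\varepsilon\in(0,b)$ with $D'<0$ on $[b-\varepsilon,b+\varepsilon]$. For large $T$, the difference $h_d-h_c$ is strictly decreasing in $\sigma$ on this interval. It has exactly one zero $\theta_+/p_c$ there, and this zero tends to $b$.

Finally, the subsequence argument used for (i) gives a $K$ such that, for all large $T$,
\[
h_d>h_c\ \text{ for }K\sqrt{2p_c}\le\theta\le(b-\varepsilon)p_c,\qquad h_d<h_c\ \text{ for }\theta\ge(b+\varepsilon)p_c .
\]
If $\gamma_0<1$, we may enlarge $K$ so that $K>a$. Step 1 determines the sign for $0<\theta\le K\sqrt{2p_c}$ and gives the stated behavior of $\theta_-$. This proves (ii). \done

\end{document}
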